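# A Sharp Chernoff–Savage Bound for MCD-based Inference on Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paindaveine & Van Bever (2014) derived the asymptotic efficiency of estimators and tests for elliptical shape based on the minimum covariance determinant (MCD). We determine how far these procedures can be improved uniformly in the radial density. For each dimension $k\ge2$ and coverage $\gamma\in(0,1)$, we give one explicit score function whose signed-rank test and R-estimator have asymptotic relative efficiency at least
$$\frac{(k+2\sqrt\gamma)^2}{\gamma(k+2)^2}>1$$
with respect to the MCD. The bound holds at every positive radial density with finite Fisher information for which the population MCD ellipsoid is unique and is a highest density region. Over this class, no test or regular estimator has a larger guaranteed gain, even if it uses the true radial density, and the optimal score is unique up to a factor. Over the subclass of strictly decreasing densities, the constant is optimal to within 3% when $\gamma\ge1/2$. The R-estimator has the same breakdown point as the MCD shape estimator. For location, by contrast, no fixed score dominates the MCD.

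*Keywords:* asymptotic relative efficiency; Chernoff–Savage theorem; elliptical distributions; MCD estimators; signed ranks; tests of sphericity

## 1. Introduction

The MCD estimators of Rousseeuw (1985) are the mean and covariance matrix of the $\lceil n\gamma\rceil$ observations with the smallest generalized variance. Their asymptotic theory is due to Butler et al. (1993), Croux & Haesbroeck (1999) and Cator & Lopuhaä (2010, 2012). Paindaveine & Van Bever (2014) used it to construct estimators and tests for the shape of an elliptical distribution. They showed that one scalar, depending on $k$, $\gamma$ and the radial density $f$, governs both the variance of the estimator and the local power of the test. They evaluated this scalar at normal and Student densities, where they also compared their test with the sign test and the van der Waerden signed-rank test.

Since $f$ is unknown, comparisons that hold for all $f$ are of particular interest. The model for such results is the theorem of Chernoff & Savage (1958), by which normal-score rank tests are never less efficient than Student's test. Gastwirth & Wolff (1968) gave a short proof, and Paindaveine (2004) carried it over to multivariate and serial problems. Scholz (1974) obtained a similar domination of L-estimators by R-estimators. The closest result to ours is that of Paindaveine (2006): for shape, the van der Waerden procedures of Hallin & Paindaveine (2006) and Hallin et al. (2006) dominate those based on the empirical covariance matrix. This is the untrimmed case $\gamma=1$.

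In each of these theorems, the dominated procedure is efficient at some density, and that density supplies the rank score. The MCD shape estimator turns out to be efficient at none of the densities considered here. Its variance also involves the value of the density on the boundary of the MCD ellipsoid. We know of no earlier Chernoff–Savage result for $\gamma<1$, and we will see that van der Waerden scores do not provide one when $\gamma$ is close to one.

This paper shows that a single rank score improves on the MCD by at least the factor
$$\lambda_{k,\gamma}:=\frac{(k+2\sqrt\gamma)^2}{\gamma(k+2)^2}. \tag{1}$$
The bound holds over a class $\mathcal F_\gamma$ of regular radial densities, defined in Section 2, which contains the strictly decreasing ones. We also show that $1/\lambda_{k,\gamma}$ is the supremum over $\mathcal F_\gamma$ of the efficiency of the MCD relative to the information bound. A fixed signed-rank test therefore guarantees as large a gain over this class as an oracle that knows $f$. All results concern the raw MCD in fixed dimension.

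Section 2 states the assumptions and recalls the asymptotics of the MCD. Section 3 describes signed-rank procedures with general scores. Section 4 contains the lower bound and its optimality. Section 5 shows that the score must depend on $\gamma$, and that the result has no counterpart for location. Proofs are collected in two appendices.

## 2. Elliptical densities and efficacies

Let $k\ge2$, and let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. with density proportional to $f(\|\mathbf V^{-1/2}(\mathbf x-\boldsymbol\theta)\|)$ on $\mathbb R^k$. The shape matrix $\mathbf V$ is positive definite with determinant one, and the scale is absorbed in $f$. By the delta method, other normalizations of shape give the same relative efficiencies.

The distances $d_i=\|\mathbf V^{-1/2}(\mathbf X_i-\boldsymbol\theta)\|$ have density $\tilde f(r)\propto r^{k-1}f(r)$, distribution function $\tilde F$ and quantiles $r_u=\tilde F^{-1}(u)$. The signs $\mathbf U_i=\mathbf V^{-1/2}(\mathbf X_i-\boldsymbol\theta)/d_i$ are uniform on the sphere and independent of the distances. We use the following assumptions.

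**Assumption (A).** The function $f$ is positive and locally absolutely continuous on $(0,\infty)$, and $\varphi_f=-f'/f$ satisfies $\int_0^\infty(1+r^2)\varphi_f^2(r)\tilde f(r)\,dr<\infty$.

**Assumption (B).** The function $f$ is strictly decreasing.

**Assumption (B$_\gamma$).** The MCD functional with coverage $\gamma$ is unique, and $f(r)>f(r_\gamma)>f(r')$ whenever $0<r<r_\gamma<r'$.

Assumption (A) makes the Fisher informations for location and shape finite. It implies local asymptotic normality (LAN); see Hallin & Paindaveine (2006, Proposition 2.1). Under (B$_\gamma$), equivariance forces the population MCD ellipsoid to be the central one of radius $r_\gamma$, and this ellipsoid is a highest density region.

Let $\mathcal F_\downarrow$ be the class defined by (A) and (B), and $\mathcal F_\gamma$ the class defined by (A) and (B$_\gamma$). The MCD functional is unique under (B) (Butler et al., 1993), so $\mathcal F_\downarrow\subset\mathcal F_\gamma$ for every $\gamma$.

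For functions on $(0,1)$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Put
$$K_f(u)=r_u\varphi_f(r_u),\qquad q(u)=r_u\tilde f(r_u),\qquad D_\gamma^{(j)}=\int_0^\gamma r_u^j\,du .$$
Then $q'=k-K_f$ is integrable, so $q$ has limits at $0$ and $1$. These limits vanish because $\tilde f$ is integrable. In particular, $\int_0^1K_f=k$. Define
$$M_\gamma(f)=\frac{(k+2)D_\gamma^{(2)}-r_\gamma^2q(\gamma)}{(D_\gamma^{(4)})^{1/2}}=\frac{\int_0^\gamma r_u^2K_f(u)\,du}{(D_\gamma^{(4)})^{1/2}},\qquad N_\gamma(f)=\frac{k\gamma-q(\gamma)}{(D_\gamma^{(2)})^{1/2}} . \tag{2}$$
Both are positive on $\mathcal F_\gamma$, since $f>f(r_\gamma)$ on $(0,r_\gamma)$.

We say that an estimator $\hat{\mathbf V}$ has *efficacy* $c$ if $\sqrt n\,\mathrm{vec}(\hat{\mathbf V}-\mathbf V)$ is asymptotically centered normal with covariance $c^{-1}\mathbf Q^{\mathbf V}$. Here
$$\mathbf Q^{\mathbf V}=(\mathbf I_{k^2}+\mathbf C_k)(\mathbf V\otimes\mathbf V)-\tfrac2k(\mathrm{vec}\,\mathbf V)(\mathrm{vec}\,\mathbf V)',$$
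and $\mathbf C_k$ is the commutation matrix. A test of $\mathbf V=\mathbf V_0$ has efficacy $c$ if, under shapes $\mathbf V_0+n^{-1/2}\mathbf v+o(n^{-1/2})$, its statistic is asymptotically chi-square with $k(k+1)/2-1$ degrees of freedom and non-centrality $\frac c2\mathrm{tr}[(\mathbf V_0^{-1}\mathbf v)^2]$. Asymptotic relative efficiencies (AREs) are ratios of efficacies.

By LAN, no regular estimator and no test has efficacy larger than
$$c^*(f)=\frac{\|K_f\|^2}{k(k+2)}, \tag{3}$$
even when $f$ is known; see Hallin & Paindaveine (2006) and Paindaveine (2008). For the MCD estimators $\hat{\boldsymbol\theta}_\gamma$ and $\hat{\mathbf V}_\gamma$, we rely on the following result.

**Proposition 2.1** (Cator & Lopuhaä, 2010; Paindaveine & Van Bever, 2014). *Let $f\in\mathcal F_\gamma$. Then $\hat{\mathbf V}_\gamma$ and its consistently studentized Wald test have efficacy*
$$c_\gamma(f)=\frac{M_\gamma^2(f)}{k(k+2)} .$$
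*Moreover, $\sqrt n(\hat{\boldsymbol\theta}_\gamma-\boldsymbol\theta)$ is asymptotically centered normal with covariance $k\mathbf V/N_\gamma^2(f)$.*

These formulas are stated in those papers for decreasing $f$. However, the underlying expansion (Cator & Lopuhaä, 2010, (1.1) and Theorem 3.1) needs only a unique MCD functional, a density that is continuous and positive near the boundary of its ellipsoid, and a nonsingular derivative of the estimating equations. At an elliptical law this derivative has the form given in their Theorem 4.1, and it is nonsingular when $M_\gamma(f)N_\gamma(f)\neq0$. The same expansion therefore holds throughout $\mathcal F_\gamma$.

## 3. Signed-rank procedures for shape

We use the procedures of Hallin & Paindaveine (2006) and Hallin et al. (2006). Our score will be discontinuous and unbounded inside $(0,1)$, so we give a version valid for every nonzero $K\in L^2(0,1)$.

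Let $K_n(j)=n\int_{(j-1)/n}^{j/n}K$, let $R_i$ be the rank of $d_i$, and set
$$\mathbf W_K(\boldsymbol\theta,\mathbf V)=\frac1{\sqrt n}\sum_{i=1}^nK_n(R_i)\,\mathbf V^{1/2}\Big(\mathbf U_i\mathbf U_i'-\frac1k\mathbf I_k\Big)\mathbf V^{1/2},$$
with ranks and signs computed at $(\boldsymbol\theta,\mathbf V)$. Obtain $\hat{\boldsymbol\theta}_\#$ and $\hat{\mathbf V}_\#$ by rounding the entries of the MCD estimators to $n^{-1/2}\mathbb Z$ and restoring the unit determinant. The test of $\mathbf V=\mathbf V_0$ rejects for large values of
$$Q_K=\frac{k(k+2)}{2\|K\|^2}\,\mathrm{tr}\big[(\mathbf V_0^{-1}\mathbf W_K(\hat{\boldsymbol\theta}_\#,\mathbf V_0))^2\big].$$
It requires no estimate of any functional of $f$. If $\boldsymbol\theta$ is known and used in place of $\hat{\boldsymbol\theta}_\#$, it is exactly distribution-free under the null.

For estimation, fix a symmetric matrix $\mathbf A\ne\mathbf 0$ with trace zero, and put $\hat{\mathbf V}_+=\hat{\mathbf V}_\#^{1/2}\exp(\mathbf A/\sqrt n)\hat{\mathbf V}_\#^{1/2}$. Using the operator norm, define
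$$\hat\zeta=\frac{\|\mathbf W_K(\hat{\boldsymbol\theta}_\#,\hat{\mathbf V}_+)-\mathbf W_K(\hat{\boldsymbol\theta}_\#,\hat{\mathbf V}_\#)\|}{\sqrt n\,\|\hat{\mathbf V}_+-\hat{\mathbf V}_\#\|},\qquad \check{\mathbf V}=\hat{\mathbf V}_\#+\frac{\mathbf W_K(\hat{\boldsymbol\theta}_\#,\hat{\mathbf V}_\#)}{\hat\zeta\sqrt n}.$$
Let $\tilde{\mathbf V}_K=\check{\mathbf V}/(\det\check{\mathbf V})^{1/k}$ if $\check{\mathbf V}$ is defined and $\|\hat{\mathbf V}_\gamma^{-1/2}\check{\mathbf V}\hat{\mathbf V}_\gamma^{-1/2}-\mathbf I_k\|<n^{-1/4}$. Otherwise let $\tilde{\mathbf V}_K=\hat{\mathbf V}_\gamma$.

This last step is the cross-checking device of He & Wang (1996). In every sample, it keeps $\tilde{\mathbf V}_K$ within a factor $(1+n^{-1/4})/(1-n^{-1/4})$ of $\hat{\mathbf V}_\gamma$ in the Loewner order. The two estimators thus have the same breakdown point.

**Proposition 3.1.** *Let $f\in\mathcal F_\gamma$ and $0\ne K\in L^2(0,1)$. The test based on $Q_K$ has efficacy*
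$$c_K(f)=\frac{\langle K,K_f\rangle^2}{k(k+2)\|K\|^2}.$$
*If $\langle K,K_f\rangle>0$, then $\tilde{\mathbf V}_K$ has the same efficacy.*

See Appendix B for the proof. For both testing and estimation, we obtain
$$\mathrm{ARE}_f[K/\mathrm{MCD}_\gamma]=\frac{\langle K,K_f\rangle^2}{\|K\|^2M_\gamma^2(f)} . \tag{4}$$

## 4. Uniform improvement on the MCD

We first bound (4) from below for a particular score (Section 4.1), and then show that the bound is optimal (Section 4.2).

### 4.1. The lower bound

Let $G_s$ be the quantile function of the gamma distribution with shape $s$ and unit scale. Define
$$K_\gamma(u)=\begin{cases}k+2\{G_a(u/\gamma)-a\},&u<\gamma,\\ k,&u\ge\gamma,\end{cases}\qquad\text{where } a=\frac{k}{2\sqrt\gamma}. \tag{5}$$
The central observations receive shifted gamma scores. The outer observations, which the MCD discards, enter through their signs with constant weight. At $\gamma=1$, (5) is the van der Waerden score $K_1=2G_{k/2}$.

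**Theorem 4.1.** *For every $k\ge2$, $\gamma\in(0,1)$ and $f\in\mathcal F_\gamma$, we have $\langle K_\gamma,K_f\rangle>0$ and*
$$\mathrm{ARE}_f[K_\gamma/\mathrm{MCD}_\gamma]\ \ge\ \lambda_{k,\gamma}\ >\ 1 .$$

No moment assumption is needed. The factor $\lambda_{k,\gamma}$ increases to $1/\gamma$ as $k\to\infty$. It tends to one as $\gamma\to1$, in agreement with Paindaveine (2006). Although $\tilde{\mathbf V}_{K_\gamma}$ keeps the breakdown point of the MCD, its influence function is unbounded near the boundary of the MCD ellipsoid.

The theorem rests on the following inequality. Both results are proved in Appendix A.

**Proposition 4.1.** *Let $a\ge1$ and $0<Y<\infty$. Let $h$ be a positive, locally absolutely continuous probability density on $(0,Y]$, with distribution function $H$, such that*
$$h(y)\ge(y/Y)^{a-1}h(Y),\qquad 0<y\le Y. \tag{6}$$
*Put $\beta=Yh(Y)$ and $\psi(y)=a-(yh(y))'/h(y)$, and assume that $\int\psi^2h<\infty$. Then*
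$$\int_0^YG_a(H(y))\,\psi(y)h(y)\,dy+a\beta\ \ge\ \sqrt{a(a+1)}\ \frac{\int_0^Yy\,\psi(y)h(y)\,dy}{\big(\int_0^Yy^2h(y)\,dy\big)^{1/2}} . \tag{7}$$

The untruncated analogue of (7), with $a=k/2$, $Y=\infty$ and $\beta=0$, is the theorem of Paindaveine (2006). The new difficulty is the boundary. Since $G_a(1)=\infty$ and $\beta>0$, the usual integration by parts splits the left-hand side into two infinite terms of opposite signs.

### 4.2. Optimality

**Theorem 4.2.** *Let $k\ge2$ and $\gamma\in(0,1)$.*

*(i) We have*
$$\max_{K\ne0}\ \inf_{f\in\mathcal F_\gamma}\mathrm{ARE}_f[K/\mathrm{MCD}_\gamma]\ =\ \inf_{f\in\mathcal F_\gamma}\frac{c^*(f)}{c_\gamma(f)}\ =\ \lambda_{k,\gamma},$$
*and the maximum is attained only by the multiples of $K_\gamma$.*

*(ii) Over decreasing densities,*
$$\lambda_{k,\gamma}\ \le\ \inf_{f\in\mathcal F_\downarrow}\mathrm{ARE}_f[K_\gamma/\mathrm{MCD}_\gamma]\ \le\ \inf_{f\in\mathcal F_\downarrow}\frac{c^*(f)}{c_\gamma(f)}\ \le\ \bar\lambda_{k,\gamma}:=\frac{k+2\gamma}{\gamma(k+2)} .$$

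The proof, in Appendix B, uses densities with a core of mass about $\gamma$, close to a multiple of $r^{2s-k}e^{-r^2}$, and a very diffuse remainder. Along such densities, $c^*/c_\gamma$ tends to
$$\frac{(k^2+4\gamma s)(s+1)}{\gamma(k+2)^2s}. \tag{8}$$
This is smallest at $s=k/(2\sqrt\gamma)$, where it equals $\lambda_{k,\gamma}$. The normal core $s=k/2$ gives $\bar\lambda_{k,\gamma}$.

We do not determine the exact constant over $\mathcal F_\downarrow$. The remaining gap is
$$\frac{\bar\lambda_{k,\gamma}}{\lambda_{k,\gamma}}=1+\frac{2k(1-\sqrt\gamma)^2}{(k+2\sqrt\gamma)^2},$$
which is below $1.03$ for all $k\ge2$ and $\gamma\ge1/2$. Table 1 gives some values.

| | $k=2$ | $k=5$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|
| $\gamma=0.5$ | 1.457 (1.500) | 1.679 (1.714) | 1.810 (1.833) | 2 |
| $\gamma=0.75$ | 1.161 (1.167) | 1.233 (1.238) | 1.274 (1.278) | 1.333 |
| $\gamma=0.9$ | 1.055 (1.056) | 1.079 (1.079) | 1.092 (1.093) | 1.111 |

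Table 1: The guaranteed gain $\lambda_{k,\gamma}$, with $\bar\lambda_{k,\gamma}$ in parentheses.

## 5. Van der Waerden scores and the location problem

One might hope that a single score dominates the MCD at every coverage. This is not the case.

**Theorem 5.1.** *Fix $k\ge2$.*

*(i) For every $\gamma<1$ sufficiently close to one, there is $f\in\mathcal F_\downarrow$ with $\mathrm{ARE}_f[K_1/\mathrm{MCD}_\gamma]<1$.*

*(ii) No score $K$ satisfies $\mathrm{ARE}_f[K/\mathrm{MCD}_\gamma]\ge1$ for all $\gamma\in(0,1)$ and all $f\in\mathcal F_\downarrow$.*

Now consider location, and put $L_f(u)=\varphi_f(r_u)$. Signed-rank procedures with score $K$ correspond to the asymptotic covariance $k\|K\|^2\mathbf V/\langle K,L_f\rangle^2$ (Hallin & Paindaveine, 2002). By Proposition 2.1, their ARE with respect to $\hat{\boldsymbol\theta}_\gamma$ is
$$\mathrm{ARE}^{\rm loc}_f[K/\mathrm{MCD}_\gamma]=\frac{\langle K,L_f\rangle^2}{\|K\|^2N_\gamma^2(f)} .$$

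**Theorem 5.2.** *For every $k\ge2$, $\gamma\in(0,1)$ and nonzero $K\in L^2(0,1)$, there is $f\in\mathcal F_\downarrow$ with $\mathrm{ARE}^{\rm loc}_f[K/\mathrm{MCD}_\gamma]<1$.*

Both theorems are proved in Appendix B. The contrast between location and shape comes from the discarded observations. When these are very diffuse, they carry almost no information on location, but their directions remain informative about shape.

## Appendix A.

This appendix proves Proposition 4.1 and Theorem 4.1. Fix $a\ge1$. Let $g(x)=x^{a-1}e^{-x}/\Gamma(a)$ and $S(x)=\int_x^\infty g$. We repeatedly use
$$g(y+t)=g(y)\,e^{-t}(1+t/y)^{a-1},\qquad t>-y, \tag{A.1}$$
which implies in particular that $S\ge g$. Put $\varepsilon=e^{-a/2}$ and
$$w(y)=yg(y),\qquad F(y)=\int_0^yw,\qquad R(y)=\int_0^y\frac Fw,\qquad \delta(b)=\int_b^\infty yS(y+a)\,dy .$$
Note that $F(\infty)=a$.

**Lemma A.1.** *For all $b>0$, (i) $\delta(b)\le a(1-\varepsilon)$, and (ii) $R(b)\delta(b)\le4a(1-\varepsilon)^2$.*

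**Proof of Lemma A.1.** On $[1,2]$, the concave function $1-e^{-a/2}$ exceeds $0.393(1+a)/2$, as one checks at the endpoints. Hence, for all $a\ge1$,
$$1-\varepsilon\ge0.393\sqrt{\min(a,2)} . \tag{A.2}$$
Write $x=y+a$. By (A.1),
$$S(x)\le g(x)\int_0^\infty e^{-t+(a-1)t/x}\,dt=\frac{xg(x)}{y+1}.$$
Since $(xg(x))'=-yg(x)$ and $x/(y+1)$ is nonincreasing in $y$, it follows that
$$\delta(b)\le\frac1{B(b)},\qquad\text{where } B(y)=\frac{y+1}{x^2g(x)} . \tag{A.3}$$

(i) We have $\delta(b)\le\delta(0)=\frac12\int_a^\infty(x-a)^2g(x)\,dx\le a/2$, which suffices for $a\ge2$. For $1\le a\le2$, the remainder in Stirling's formula for $\log\Gamma(a)$ exceeds $\frac1{12a}-\frac1{360a^3}>\frac1{25}$. Thus (A.3) gives
$$\delta(0)/a\le ag(a)\le e^{-1/25}\sqrt{a/(2\pi)}<0.384\sqrt a,$$
and (A.2) applies.

(ii) By (A.3) and $R(0)=0$, it suffices to show that $T:=R'/(aB')\le4(1-\varepsilon)^2$, where
$$R'(y)=y\int_0^1t^ae^{y(1-t)}dt,\qquad B'(y)=\frac{y^2+y+a-1}{x^3g(x)}>0 .$$
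If $\xi$ has the gamma distribution with shape $a+1$, these formulas give
$$T=\frac{xy}{y^2+y+a-1}\,I\le\frac{x}{y+1}\,I,\qquad I:=\mathrm E\big[e^{-a(1-\xi/x)}\,\mathbb I[\xi\le x]\big].$$

By Stirling's formula, the density of $Z=a\log(x/\xi)$ is at most $a^{-1}\sqrt{(a+1)/(2\pi)}\le\pi^{-1/2}$. On $\{Z\ge0\}$ we have $a(1-\xi/x)=a(1-e^{-Z/a})\ge1-e^{-Z}$. The function $z\mapsto\exp(e^{-z}-1)$ is decreasing, and $e^t\le1+t+(e-2)t^2$ on $[0,1]$. Therefore
$$I\le\frac1{\sqrt\pi}\int_0^{\sqrt\pi}\exp(e^{-z}-1)\,dz\le\frac{\sqrt\pi+1-e^{-\sqrt\pi}+(e-2)/2}{e\sqrt\pi}<0.615 .$$

We always have $x/(y+1)\le a$. If also $x/(y+1)\le2$, then $T\le0.615\min(a,2)$. Since $4(0.393)^2>0.617$, the claim then follows from (A.2).

Otherwise $a>y+2$, so that $a>2$ and $x<2a$. The density of $\xi$ is at most $(2\pi a)^{-1/2}$, whence $I\le x/(a\sqrt{2\pi a})$. Moreover, $(y^2+y+a-1)/y\ge1+2\sqrt{a-1}\ge2\sqrt a$. Thus
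$$T\le\frac{x^2}{2a^2\sqrt{2\pi}}<1<4(1-\varepsilon)^2 .\qquad\square$$

**Proof of Proposition 4.1.** Both sides of (7) are unchanged when $y$ is rescaled. We may therefore assume that $\int y^2h=a(a+1)$. Put
$$X(y)=G_a(H(y)),\qquad D(y)=X(y)-y .$$
The function $X$ is increasing and continuously differentiable on $(0,Y)$, with $X(0+)=0$ and $X(Y-)=\infty$. It satisfies $1-H=S(X)$ and $h=g(X)X'$. Our normalization reads
$$\int_0^YyS(X(y))\,dy=\int_0^\infty yS(y)\,dy, \tag{A.4}$$
and the claim is that $\Delta:=a\beta+\int_0^YD\psi h\ge0$.

Define
$$P(y)=\int_y^Y\psi h=a(1-H(y))+yh(y)-\beta .$$
By (6), $yh(y)\ge\beta(y/Y)^a$ and $a(1-H(y))\ge\beta\{1-(y/Y)^a\}$. Hence $P\ge0$. With $v(y,s)=yg(y+s)+aS(y+s)$, we also have
$$P=v(y,D)-\beta+yg(X)D', \tag{A.5}$$
$$\partial_yv(y,s)=-g(y+s)\Big\{y+\frac{(a-1)s}{y+s}\Big\}. \tag{A.6}$$
By the Cauchy–Schwarz inequality, $X\psi h$ is integrable. So $|X(y)P(y)|\le\int_y^YX|\psi|h\to0$ as $y\uparrow Y$, and integration by parts gives
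$$\Delta=a\beta+\lim_{z\uparrow Y}\int_0^zPD' .$$
Let $b$ be the largest point of $(0,Y)$ with $D(b)=a$, so that $D>a$ on $(b,Y)$. Put
$$\mathcal E=\int_0^byg(X)(D')^2\,dy,\qquad\eta=\int_b^YyS(X)\,dy\ge0 .$$

*Step 1: the interval $(b,Y)$.* If $D'\ge0$, then (A.5) and $P\ge0$ give $P\ge(v(y,D)-\beta)_+$. If $D'<0$, they give $0\le P\le v(y,D)-\beta$. In both cases,
$$PD'\ge(v(y,D)-\beta)_+D' .$$
By (A.6), $v(y,s)$ decreases in $y$ when $s\ge0$. The locally Lipschitz function
$$\Theta(y)=\int_a^{D(y)}(v(y,s)-\beta)_+\,ds$$
therefore satisfies $\Theta'\le PD'$ almost everywhere on $(b,Y)$. Since $\Theta(b)=0$ and $\Theta\ge0$, we get $\int_b^zPD'\ge0$ for all $z\in(b,Y)$. Using (A.5) and $\int_0^bD'=a$, we obtain
$$\Delta\ge a\beta+\int_0^bPD'=\mathcal E+\int_0^bv(y,D)D'\,dy . \tag{A.7}$$
The choice of $b$ has thus removed the boundary value $\beta$.

*Step 2: the term linear in $D'$.* Let $\Phi(y)=\int_0^{D(y)}v(y,s)\,ds$, so that $\Phi(0+)=0$. Whatever the sign of $D$, the integral $\int_0^Ds\,g(y+s)(y+s)^{-1}ds$ is nonnegative. Hence (A.6) gives
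$$\Phi'\le v(y,D)D'-y\{S(y)-S(X)\}.$$
It also gives
$$\Phi(b)=-\int_b^\infty\!\!\int_0^a\partial_yv(y,s)\,ds\,dy\ge\int_b^\infty yS(y)\,dy-\delta(b).$$
Integrating the first inequality over $(0,b)$, and then using the second together with (A.4), we turn (A.7) into
$$\Delta\ge\mathcal E+\eta-\delta(b). \tag{A.8}$$

*Step 3: the quadratic term.* We adapt the Riccati method for Hardy inequalities (see Beesack, 1961). Put $\mu=\delta(b)/\{a(1-\varepsilon)\}$. By Lemma A.1, $\mu\le1$ and $\mu R(b)/4\le1-\varepsilon$. On $[0,b]$, the function $\rho=\mu F/(1-\mu R/4)$ therefore satisfies
$$\rho(0)=0,\qquad\rho(b)\le\frac{\mu a}{\varepsilon},\qquad\rho'\ge\mu w+\frac{\rho^2}{4w} . \tag{A.9}$$
For $s>-y$, define
$$m(y,s)=e^{-s}\min\{1,(1+s/y)^{a-1}\},\qquad\omega(y,s)=1+\int_s^0m(y,t)\,dt .$$
The function $\omega$ is continuously differentiable, and it equals $e^{-s}$ for $s\ge0$. Moreover:

- (a) $g(y)m(y,s)\le g(y+s)$, with equality for $s\le0$, by (A.1).
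- (b) $g(y)\{\omega(y,s)-1\}\ge S(y+s)-S(y)$, by integrating (a).
- (c) $\omega\ge m$. This is an equality for $s\ge0$. For $s<0$, we have $\omega\ge1+(1+s/y)^{a-1}(e^{-s}-1)\ge m$.
- (d) $\partial_y\omega\ge0$, because $(1+t/y)^{a-1}$ is nondecreasing in $y$ for $t<0$.

Evaluate $m$ and $\omega$ at $(y,D(y))$. Then
$$\begin{aligned}(\rho\omega)'&\ge\rho'\omega-\rho mD'&&\text{by (d)}\\&\ge\mu w\omega+m\Big(\frac{\rho^2}{4w}-\rho D'\Big)&&\text{by (A.9) and (c)}\\&\ge\mu w\omega-wm(D')^2&&\text{by completing the square}\\&\ge\mu w+\mu y\{S(X)-S(y)\}-yg(X)(D')^2&&\text{by (a) and (b).}\end{aligned}$$
The function $\rho\omega$ vanishes at $0$, and at $b$ it equals $\rho(b)\varepsilon^2\le\mu a\varepsilon$. By (A.4) and $S\ge g$,
$$\int_0^by\{S(X)-S(y)\}\,dy=\int_b^\infty yS(y)\,dy-\eta\ge a-F(b)-\eta .$$
Integrating the bound on $(\rho\omega)'$ over $(0,b)$ now yields
$$\mathcal E\ge\mu a(1-\varepsilon)-\mu\eta=\delta(b)-\mu\eta .$$
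With (A.8), this gives $\Delta\ge(1-\mu)\eta\ge0$. $\square$

**Proof of Theorem 4.1.** Let $a=k/(2\sqrt\gamma)$, so that $a>k/2\ge1$. Let $h$ be the density of $d_1^2$ given $d_1\le r_\gamma$. Then $Y=r_\gamma^2$ and $h(y)\propto y^{k/2-1}f(\sqrt y)$, so (6) follows from (B$_\gamma$). At $y=r_u^2$,
$$H(y)=\frac u\gamma,\qquad yh(y)=\frac{q(u)}{2\gamma},\qquad\psi(y)=a+\frac{K_f(u)-k}2 .$$
Thus $\int\psi^2h<\infty$ and $\int\psi h=a-\beta$.

The gamma distribution has mean and variance $a$, and $k^2=4\gamma a^2$. Consequently, $\|K_\gamma\|^2=4\gamma a(a+1)$ and
$$\langle K_\gamma,K_f\rangle=k^2+4\gamma\int\{G_a(H)-a\}\psi h=4\gamma\Big\{\int G_a(H)\psi h+a\beta\Big\}.$$
Write $m_j=\int y^jh$. Integration by parts gives $\int y\psi h=(a+1)m_1-\beta Y$, while (2) reads
$$M_\gamma(f)=2\sqrt\gamma\,\frac{(k/2+1)m_1-\beta Y}{\sqrt{m_2}} .$$
Proposition 4.1 and $a>k/2$ now imply
$$\frac{\langle K_\gamma,K_f\rangle}{\|K_\gamma\|}\ge2\sqrt\gamma\,\frac{(a+1)m_1-\beta Y}{\sqrt{m_2}}\ge\frac{a+1}{k/2+1}\,M_\gamma(f)=\lambda_{k,\gamma}^{1/2}M_\gamma(f).$$
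Since $M_\gamma(f)>0$, the result follows from (4). $\square$

## Appendix B.

This appendix proves Theorems 4.2, 5.1 and 5.2, and then Proposition 3.1. A normal core with diffuse outliers is a familiar model for trimming (cf. Gallegos & Ritter, 2005). For shape, we also need cores that are not normal. For $s\ge k/2$, put
$$K_{\gamma,s}(u)=k+2\{G_s(u/\gamma)-s\}\,\mathbb I[u<\gamma],$$
so that $\|K_{\gamma,s}\|^2=k^2+4\gamma s$.

**Lemma B.1.** *For each $s\ge k/2$, there is a sequence $f_j\in\mathcal F_\gamma$ such that*
$$K_{f_j}\to K_{\gamma,s}\ \text{ in }L^2,\qquad M_\gamma^2(f_j)\to\gamma(k+2)^2\frac s{s+1}.$$
*If $s=k/2$, then also $f_j\in\mathcal F_\downarrow$, $L_{f_j}\to L$ in $L^2$, and $N_\gamma^2(f_j)\to\|L\|^2=2k\gamma$, where $L(u)=2G_{k/2}^{1/2}(u/\gamma)\,\mathbb I[u<\gamma]$.*

**Proof of Lemma B.1.** Consider the spherical probability densities on $\mathbb R^k$ with radial parts
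$$p_j(r)\propto r^{2s-k}e^{-r^2}(1-r^2/j^2)_+^2,\qquad t_\nu(r)\propto(1+r^2)^{-(k+\nu)/2}.$$
Note that $t_\nu(0)\to0$ as $\nu\to0$. All norms on the space of quadratic polynomials are equivalent. So there is $\epsilon_j\in(0,1]$ such that
$$\int Qp_j\ge\epsilon_j\max_{\|\mathbf x\|\le j}Q(\mathbf x) \tag{B.1}$$
for every nonnegative quadratic polynomial $Q$.

Choose $\ell_j>j/\sqrt{\epsilon_j}$, and then $\nu_j\to0$ with $\ell_j^{k+4}t_{\nu_j}(0)\to0$. For large $j$, set
$$f_j=\tau_jp_j+(1-\tau_j)t_{\nu_j},$$
where $\tau_j$ is such that the centered ball of radius $\ell_j$ has mass $\gamma$. Then $\tau_j\to\gamma$ and $r_\gamma=\ell_j$. The inequalities in (B$_\gamma$) hold, and $f_j$ is strictly decreasing if $s=k/2$. Both components have finite Fisher informations; at the origin, note that $s>k/2$ implies $s>1$. Convexity of Fisher information then gives (A).

*Uniqueness of the MCD functional.* Minimizers exist, and each is an ellipsoid $E$ of mass $\gamma$, determined by its own conditional mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$ (Cator & Lopuhaä, 2012). Put
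$$Q(\mathbf x)=(\det\boldsymbol\Sigma)^{1/k}(\mathbf x-\boldsymbol\mu)'\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu),\qquad Q_0(\mathbf x)=\|\mathbf x\|^2 .$$
Then
$$k\gamma(\det\boldsymbol\Sigma)^{1/k}=\int_EQf_j\ge\gamma\ell_j^2-\int(\ell_j^2-Q)_+f_j,$$
with equality for the centered ball, where $Q=Q_0$. It thus suffices to show that $\int(\ell_j^2-Q)_+f_j<\int(\ell_j^2-Q_0)_+f_j$ whenever $Q\ne Q_0$.

For the component $t_{\nu_j}$, the weak inequality holds because $t_{\nu_j}$ is decreasing and the sets $\{Q\le z\}$ and $\{Q_0\le z\}$ have equal volumes. For the component $p_j$, we must show that $\int\min(Q,\ell_j^2)p_j>\int Q_0p_j$.

If $Q\le\ell_j^2$ on the support of $p_j$, this follows from the arithmetic–geometric mean inequality, since
$$\int Qp_j=\tfrac1k(\det\boldsymbol\Sigma)^{1/k}\,\mathrm{tr}(\boldsymbol\Sigma^{-1})\int Q_0p_j+Q(\mathbf 0).$$
Otherwise, $\min(Q,\ell_j^2)\ge\ell_j^2Q/\max_{\|\mathbf x\|\le j}Q$ on that support, and (B.1) gives
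$$\int\min(Q,\ell_j^2)p_j\ge\epsilon_j\ell_j^2>j^2\ge\int Q_0p_j .$$
Hence $f_j\in\mathcal F_\gamma$.

*Convergence.* Let $p\propto r^{2s-k}e^{-r^2}$ be the spherical probability density under which $r^2$ is gamma with shape $s$. Then $f_j\to\gamma p$ and $f_j'\to\gamma p'$ locally uniformly on $(0,\infty)$.

For $u<\gamma$, we get $r_u^2\to G_s(u/\gamma)$ and $K_{f_j}(u)\to K_{\gamma,s}(u)$. For $u>\gamma$, we have $r_u>j$ and $K_{f_j}(u)=(k+\nu_j)r_u^2/(1+r_u^2)\to k$. Dominated convergence gives $\int r^2\varphi_{p_j}^2p_j\,d\mathbf x\to k^2+4s$. By convexity of Fisher information,
$$\limsup_j\|K_{f_j}\|^2\le\gamma(k^2+4s)+(1-\gamma)k^2=\|K_{\gamma,s}\|^2 .$$
Together with pointwise convergence, this gives convergence in $L^2$. The choice of $\nu_j$ ensures that
$$D_\gamma^{(2)}\to\gamma s,\qquad D_\gamma^{(4)}\to\gamma s(s+1),\qquad r_\gamma^2q(\gamma)\to0 .$$
The limits of $M_\gamma$ and $N_\gamma$ follow from (2).

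Finally, let $s=k/2$. Then $L_{f_j}\to L$ almost everywhere. The integrals $\int\varphi_{p_j}^2p_j\,d\mathbf x$ and $\int\varphi_{t_{\nu_j}}^2t_{\nu_j}\,d\mathbf x$ tend to $2k$ and $0$, respectively. The same convexity argument gives $L_{f_j}\to L$ in $L^2$. $\square$

**Proof of Theorem 4.2.** The Cauchy–Schwarz inequality gives $c_K\le c^*$ for every $K$. By Theorem 4.1, the ratios $c_{K_\gamma}/c_\gamma\le c^*/c_\gamma$ are at least $\lambda_{k,\gamma}$ on $\mathcal F_\gamma$. Along the sequence of Lemma B.1, $c^*/c_\gamma$ tends to (8). Taking $s=k/2$ proves (ii), and taking $s=a$ proves the equalities in (i).

For $s=a$, we have $K_{\gamma,s}=K_\gamma$, so that
$$\mathrm{ARE}_{f_j}[K/\mathrm{MCD}_\gamma]\to\lambda_{k,\gamma}\frac{\langle K,K_\gamma\rangle^2}{\|K\|^2\|K_\gamma\|^2}.$$
This is less than $\lambda_{k,\gamma}$ unless $K$ is a multiple of $K_\gamma$. $\square$

**Proof of Theorem 5.1.** (i) Put $\kappa=k(k+2)=\|K_1\|^2$ and $K^\circ=K_{\gamma,k/2}$. Along the sequence of Lemma B.1 with $s=k/2$, the ARE tends to $\langle K_1,K^\circ\rangle^2/(\gamma\kappa^2)$. Both scores are nonnegative and $\|K^\circ\|^2\le\kappa$, so
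$$0\le\langle K_1,K^\circ\rangle\le\kappa-\tfrac12\|K_1-K^\circ\|^2\le\kappa-\tfrac12\int_\gamma^1(K_1-k)^2 .$$
Since $K_1(u)\to\infty$ as $u\to1$, the right-hand side is below $\gamma\kappa$ for $\gamma$ close to one. The limiting ARE is then below $\gamma$.

(ii) At the normal density, $K_f=K_1$ and $M_\gamma^2(f)=\int_0^\gamma K_1^2\to\|K_1\|^2$ as $\gamma\to1$. A score with the stated property would satisfy $\langle K,K_1\rangle^2\ge\|K\|^2\|K_1\|^2$. It would thus be a multiple of $K_1$, which contradicts (i). $\square$

**Proof of Theorem 5.2.** Suppose that the ARE is at least one throughout $\mathcal F_\downarrow$. Lemma B.1 with $s=k/2$ gives $\langle K,L\rangle^2\ge\|K\|^2\|L\|^2$, so $K$ is a multiple of $L$.

At $f(r)=e^{-r^2/2}$, we have $L_f(u)=r_u$ and $N_\gamma^2(f)=\int_0^\gamma r_u^2\,du$. The function $L$ vanishes on $(\gamma,1)$. It is unbounded on $(0,\gamma)$, whereas $r_u$ is bounded there. The Cauchy–Schwarz inequality on $(0,\gamma)$ is therefore strict, and the ARE at this $f$ is less than one, a contradiction. $\square$

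**Proof of Proposition 3.1.** Write $\boldsymbol\vartheta=(\boldsymbol\theta,\mathbf V)$ and $\zeta_K=\langle K,K_f\rangle/\{k(k+2)\}$. Let $\mathbf W^*_K$ be $\mathbf W_K$ with $K(\tilde F(d_i))$ in place of $K_n(R_i)$. By the central limit theorem, $\mathrm{vec}\,\mathbf W_K^*(\boldsymbol\vartheta)$ is asymptotically centered normal with covariance $\|K\|^2\mathbf Q^{\mathbf V}/\{k(k+2)\}$.

We claim that, under $\boldsymbol\vartheta$, for every deterministic sequence $\boldsymbol\vartheta_n=(\boldsymbol\theta_n,\mathbf V_n)=\boldsymbol\vartheta+O(n^{-1/2})$,
$$\mathbf W_K(\boldsymbol\vartheta_n)=\mathbf W^*_K(\boldsymbol\vartheta)-\zeta_K\sqrt n(\mathbf V_n-\mathbf V)+o_{\rm P}(1). \tag{B.2}$$

First, $\mathrm E[\{K_n(R_1)-K(\tilde F(d_1))\}^2]\to0$. This is clear for $K$ continuous on $[0,1]$, and it extends to $L^2$ because $\mathrm E[K_n^2(R_1)]\le\|K\|^2$. Signs and distances are independent. So, for any scores $J_n\to K$ in $L^2$,
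$$\mathbf W_K(\boldsymbol\vartheta_n)-\mathbf W^*_{J_n}(\boldsymbol\vartheta_n)\to\mathbf 0 \tag{B.3}$$
in quadratic mean under $\boldsymbol\vartheta_n$. By contiguity, (B.3) holds in probability under $\boldsymbol\vartheta$. Likewise, $\mathbf W_K^*(\boldsymbol\vartheta)-\mathbf W^*_{J_n}(\boldsymbol\vartheta)=o_{\rm P}(1)$.

Next, let $J$ be a score such that $J\circ\tilde F$ is smooth with compact support in $(0,\infty)$. Such scores are dense in $L^2$. The summands of $\mathbf W_J^*$ are then smooth in $\boldsymbol\vartheta$, with bounded derivatives, and they are centered under $\boldsymbol\vartheta$. Their expected derivative in a direction $(\mathbf t,\mathbf v)$ with $\mathrm{tr}(\mathbf V^{-1}\mathbf v)=0$ is therefore minus their covariance with the likelihood score
$$\varphi_f(d_1)\mathbf U_1'\mathbf V^{-1/2}\mathbf t+\tfrac12d_1\varphi_f(d_1)\mathbf U_1'\mathbf V^{-1/2}\mathbf v\mathbf V^{-1/2}\mathbf U_1 .$$
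Odd moments of $\mathbf U_1$ vanish, and $\mathrm E[(\mathbf U_1'\mathbf B\mathbf U_1)\mathbf U_1\mathbf U_1']=2\mathbf B/\{k(k+2)\}$ for symmetric traceless $\mathbf B$. The covariance thus equals $\zeta_J\mathbf v$. Taylor's formula and the law of large numbers give
$$\mathbf W^*_J(\boldsymbol\vartheta_n)=\mathbf W_J^*(\boldsymbol\vartheta)-\zeta_J\sqrt n(\mathbf V_n-\mathbf V)+o_{\rm P}(1).$$
This remains true along a sequence of such scores $J_n$ tending to $K$ slowly enough. With (B.3), this proves (B.2).

With probability arbitrarily close to one, the rounded root-$n$ consistent estimators take a bounded number of values, all within $O(n^{-1/2})$ of $\boldsymbol\vartheta$. They may therefore be substituted for $\boldsymbol\vartheta_n$ in (B.2).

Under the null, this gives $\mathbf W_K(\hat{\boldsymbol\theta}_\#,\mathbf V_0)=\mathbf W_K^*(\boldsymbol\theta,\mathbf V_0)+o_{\rm P}(1)$. By Le Cam's third lemma, the asymptotic mean under local alternatives is $\zeta_K\mathbf v$, which yields the efficacy of $Q_K$.

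If $\zeta_K>0$, then (B.2) gives $\hat\zeta\to\zeta_K$ in probability and
$$\sqrt n(\check{\mathbf V}-\mathbf V)=\zeta_K^{-1}\mathbf W_K^*(\boldsymbol\vartheta)+o_{\rm P}(1).$$
The cross-check is passed with probability tending to one. Since $\mathrm{tr}(\mathbf V^{-1}\mathbf W_K^*(\boldsymbol\vartheta))=0$, normalizing the determinant has no first-order effect. Hence $\tilde{\mathbf V}_K$ has efficacy $c_K(f)$. $\square$
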